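\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bV}{\bar V}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\svar}{\sigma_{\mathrm{var}}^2}
\newcommand{\sgap}{\sigma_{\mathrm{gap}}^2}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{The Cram\'er--Rao Gap Replaces the Variance\\ in Self-Normalized Bounds at Typical Parameters}
\author{Claude}
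\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In linear regression with adaptively chosen covariates, self-normalized Bernstein bounds multiply a log-determinant by a variance. We show that for i.i.d.\ noise and typical values of the regression parameter, only the part of the variance orthogonal to the score is needed. For least squares, this is the noise variance minus the inverse Fisher information. When the noise and a prior on the parameter have finite Fisher information, we prove a time-uniform inequality with a coefficient arbitrarily close to this one, for every sampling policy and every Lipschitz, sub-Gaussian estimating function. Given a moment of order above two, the coefficient is also valid asymptotically at Lebesgue-almost every parameter, whatever the noise law. In dimension at least two it cannot be lowered for any noise law.
\end{abstract}

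\section{Self-Normalized Martingales at Typical Parameters}

Confidence ellipsoids for adaptively collected data exceed the size suggested by the central limit theorem by a log-determinant. In the bound of \citet{abbasi}, which builds on pseudo-maximization \citep{pena}, this term is multiplied by a sub-Gaussian variance proxy. \citet{ziemann} replaced the proxy by the variance. Both results allow the covariates to be arbitrary functions of the past \emph{noise}. A bandit algorithm or a controller, however, sees only the past \emph{responses}, and it cannot recover the noise from them without knowing the parameter. We determine exactly how much this restriction lowers the coefficient of the log-determinant.

The setting is the linear model
\begin{equation}
Y_k=\langle\theta,X_k\rangle+W_k,\qquad \theta,X_k\in\R^d,
\end{equation}
where the $W_k$ are independent copies of a real random variable $W$. A \emph{policy} specifies each $X_k$ as a measurable function of $Y_{1:k-1}$ and a random seed. The seed, the noise and $\theta$ are independent. This covers linear bandits, as well as autoregressions with fixed initial values under arbitrary causal control. Fix $\Gamma\succ0$ and an estimating function $g:\R\to\R$ with $\E g(W)=0$ and $\svar\triangleq\E g(W)^2<\infty$. We set
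\begin{equation}
S_t\triangleq\sum_{k=1}^t g(W_k)X_k,\quad V_t\triangleq\sum_{k=1}^tX_kX_k^\T,\quad \bV_t\triangleq V_t+\Gamma,\quad L_t\triangleq\log\frac{\det\bV_t}{\det\Gamma},
\end{equation}
and study $\|S_t\|^2_{\bV_t^{-1}}=S_t^\T\bV_t^{-1}S_t$. Least squares corresponds to $g(w)=w$, in which case the ridge estimator has error $\bV_t^{-1}(S_t-\Gamma\theta)$. Under boundedness and burn-in conditions, the inequality of \citet{ziemann} has the form
\begin{equation}\label{eq:known}
\|S_t\|^2_{\bV_t^{-1}}\le C\svar\,[L_t+2\log(1/\delta)]
\end{equation}
with probability $1-\delta$, where $C$ is close to one once the estimation error is small. Later work relaxes these conditions and extends such bounds to other tails and to Hilbert spaces \citep{chugg,akhavan,janz}. The coefficient of the log-determinant remains at least the variance, and \citet[Remark 3.2]{janz} shows that it cannot be reduced in his supermartingale. The logarithmic growth is unavoidable in general \citep{laiwei,lattimore}. \citet{chen} obtain bounds without a log-determinant by requiring the policy to draw covariates from smooth distributions.

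There is one classical exception. If the noise and the prior on $\theta$ are Gaussian, then so is the posterior under any policy, and least squares incurs no log-determinant. This is the basis of the almost-everywhere consistency theorems of \citet{sternby}, \citet{rootzen} and \citet{kumar}; see also the Bernstein--von Mises theorems of \citet{du}. Our results place this exception and \eqref{eq:known} at the two ends of a single scale.

The results are stated next. Section~\ref{sec:upper} contains two short warm-up bounds and the proof of the main inequality. Section~\ref{sec:sharp} identifies the exact asymptotic coefficient, and Section~\ref{sec:aux} collects auxiliary lemmas.

\subsection{The Results}

For $p\ge0$ with $\sqrt p$ in the Sobolev space $H^1(\R^d)$, define the Fisher information matrix $\J(p)\triangleq4\int\nabla\sqrt p\,(\nabla\sqrt p)^\T$. If $W$ has a density $f$ with $\sqrt f\in H^1(\R)$, let $\psi\triangleq-f'/f$ be its score and $\I\triangleq\J(f)=\E\psi(W)^2$. Otherwise let $\I\triangleq\infty$. The \emph{Cram\'er--Rao gap} of $g$ is
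\begin{equation}
\sgap\triangleq\min_{c\in\R}\E\big(g(W)-c\psi(W)\big)^2=\svar-\frac{(\E\, g(W)\psi(W))^2}{\I},
\end{equation}
with $\sgap\triangleq\svar$ if $\I=\infty$. For least squares, $\sgap=\operatorname{Var}(W)-1/\I$.

We call a centered random variable $\xi$ \emph{$B$-regular}, where $B>0$, if
\begin{equation}\label{eq:regular}
\E e^{\lambda\xi}\le e^{\lambda^2B^2/2}\quad(\lambda\in\R)\qquad\text{and}\qquad \E\xi^{2j}\le j!\,B^{2j-2}\,\E\xi^2\quad(j\ge2).
\end{equation}
This holds if $|\xi|\le B$, and every sub-Gaussian variable is $B$-regular for some $B$.

\begin{theorem}\label{thm:main}
Suppose that $\I<\infty$, that $g$ is $1$-Lipschitz and that $g(W)$ is $B$-regular. Let $\theta$ have a density $\pi$ with $\sqrt\pi\in H^1(\R^d)$. For every policy and all $\e,\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all $t$:
\begin{equation}\label{eq:main}
\|S_t\|^2_{\bV_t^{-1}}\le\big(\sgap+\e\svar\big)L_t+\left(\frac{24B^2}{\e}+\frac{50\,d}{\e^2\I}\right)\log\frac{12}{\e\delta}+\frac{2\tr(\Gamma^{-1}\J(\pi))}{\I^2}.
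\end{equation}
\end{theorem}

The coefficient $\sgap$ is optimal for each noise law and each estimating function separately. In the next two statements $\theta$ is deterministic.

\begin{theorem}\label{thm:sharp}
Let $W$ have an arbitrary law.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $\E|g(W)|^p<\infty$ for some $p>2$. For every policy and Lebesgue-almost every $\theta$, almost surely on $\{L_t\to\infty\}$,
\[
\limsup_{t\to\infty}\ \|S_t\|^2_{\bV_t^{-1}}\big/L_t\le\sgap .
\]
\item Suppose that $d\ge2$ and $0<\e<\sgap$. There is a policy with $\|X_k\|^2\le2$ such that for every $\theta$, almost surely, $L_t\sim(d-1)\log t$, $\lambda_{\min}(V_t)\asymp\log t$ and
\[
\liminf_{t\to\infty}\ \|S_t\|^2_{\bV_t^{-1}}\big/L_t\ge\sgap-\e .
\]
\end{enumerate}
\end{theorem}

With a fixed design, an inefficient estimating function loses a constant factor in variance. Under feedback it can lose consistency.

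\begin{corollary}\label{cor:M}
Let $d\ge2$ and $\sgap>0$. Suppose that $g$ is Lipschitz and almost surely differentiable at $W$, with $\E g'(W)\ne0$. There are $r>0$ and a policy with $\|X_k\|^2\le2$ such that for every $\theta$, almost surely, $\lambda_{\min}(V_t)\to\infty$ and for all large $t$ the equation
$\sum_{k\le t}g(Y_k-\langle\vartheta,X_k\rangle)X_k=0$
has no solution $\vartheta$ with $\|\vartheta-\theta\|\le r$.
\end{corollary}

\paragraph{Remarks on the results:}
\begin{enumerate}[leftmargin=1.5em]
\item The ratio $\sgap/\svar$ is one minus the classical efficiency of $g$. For least squares it vanishes only for Gaussian noise. It is about $0.22$ for the bounded noise with density $\cos^2(\pi w/2)$ on $[-1,1]$, and it equals $1$ for discrete noise. For Huber's function tuned to $95\%$ efficiency under Gaussian noise, it is $0.05$.

\item Theorem~\ref{thm:main} needs neither bounded covariates nor a burn-in, and the policy may depend on $\pi$, $f$ and $g$. The probability includes the draw of $\theta$. For $\theta\sim\mathsf N(\theta_0,(\I\Gamma)^{-1})$ with any center $\theta_0$, the last term of \eqref{eq:main} is $2d/\I$.

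\item\label{rem:exception} Some averaging over $\theta$ is necessary. If $d\ge2$, then for any prescribed $\theta_0$ there is a policy under which the coefficient at $\theta_0$ is at least $\svar$ (Section~\ref{sec:lower}). Bounds such as \eqref{eq:known} therefore remain the appropriate ones for guarantees at every parameter. They also allow general martingale difference noise, which we do not treat.

\item The remainder in \eqref{eq:main} does not depend on $t$, but its constants are large. The product $d\log(1/\delta)$ cannot be avoided under our assumptions (Lemma~\ref{lem:product}). Section~\ref{sec:warm} gives much smaller remainders for the mean, and for the tail when the score is Lipschitz and the prior is Gaussian.

\item Corollary~\ref{cor:M} applies, for example, to Huber's estimator under Gaussian noise. In that model least squares is consistent at almost every $\theta$ whenever $\lambda_{\min}(V_t)\to\infty$ \citep{rootzen}.
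\end{enumerate}

\section{Fisher Information Bounds}\label{sec:upper}

By conditioning on the seed we may assume that the policy is deterministic. Martingale statements refer to $\mathcal F_t=\sigma(\theta,W_{1:t})$. Define
\[
h_t\triangleq\|X_t\|^2_{\bV_{t-1}^{-1}},\qquad \ell_t\triangleq\frac{h_t}{1+h_t},\qquad\Lambda_t\triangleq\sum_{k\le t}\ell_k .
\]
Since $\det\bV_t=(1+h_t)\det\bV_{t-1}$, we have $\Lambda_t\le L_t$. We use a recursion that goes back at least to \citet{laiwei}. If $N_t=N_{t-1}+\xi_tX_t$ and $a_t=\langle N_{t-1},\bV_{t-1}^{-1}X_t\rangle$, the Sherman--Morrison formula gives
\begin{equation}\label{eq:rec}
\|N_t\|^2_{\bV_t^{-1}}=\|N_{t-1}\|^2_{\bV_{t-1}^{-1}}+\ell_t\xi_t^2+2(1-\ell_t)a_t\xi_t-(1-\ell_t)a_t^2 .
\end{equation}
Unless stated otherwise, $N_t=S_t$ and $\xi_t=g(W_t)$. Summing gives
\begin{equation}\label{eq:sum}
\|S_t\|^2_{\bV_t^{-1}}+A_t=\sum_{k\le t}\big[\ell_k\xi_k^2+2(1-\ell_k)a_k\xi_k\big],\qquad A_t\triangleq\sum_{k\le t}(1-\ell_k)a_k^2 .
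\end{equation}
The right-hand side is about $\svar\Lambda_t$, so discarding $A_t$ leads to a bound like \eqref{eq:known}. But $A_t$ is essentially a cumulative prediction error, and a policy that does not know $\theta$ cannot keep it small. Lower bounds in this spirit are classical in universal coding \citep{rissanen}, and in expectation they follow from van Trees' inequality \citep{gill,sandberg}. We need one with the exact constant and an exponential tail, under every policy, although the score is only square-integrable.

Throughout this section $\I<\infty$, the function $g$ is $1$-Lipschitz, and $\theta$ has a density $\pi$ with $\sqrt\pi\in H^1(\R^d)$. We put $g'=0$ where $g$ is not differentiable, and
\[
m\triangleq\E g(W)\psi(W)=\E g'(W),\qquad c\triangleq m/\I,\qquad\beta\triangleq m^2/\I=\svar-\sgap .
\]
Thus $|c|\le1/\I$ and $\beta=c^2\I\le1/\I$. For fixed responses $y_{1:t}$ the covariates are fixed, and we regard $S_t$, $a_t$ and $A_t$ as functions of the parameter by substituting $W_k=y_k-\langle\vartheta,X_k\rangle$. Then $S_t(\vartheta)$ is Lipschitz, with Jacobian almost everywhere equal to $-H_t(\vartheta)$, where
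\begin{equation}\label{eq:H}
H_t(\vartheta)\triangleq\sum_{k\le t}g'(y_k-\langle\vartheta,X_k\rangle)X_kX_k^\T,\qquad-\bV_t\preceq H_t(\vartheta)\preceq\bV_t .
\end{equation}
The joint density of $(\theta,Y_{1:t})$ is $\pi(\vartheta)\prod_{k\le t}f(y_k-\langle\vartheta,X_k\rangle)$.

\subsection{Warm-up: The Mean, and Noise with a Lipschitz Score}\label{sec:warm}

The martingale $U_t\triangleq\nabla\log\pi(\theta)+\sum_{k\le t}\psi(W_k)X_k$ is the gradient of the log-posterior at $\theta$. We can therefore analyze it conditionally on the data, where $\bV_t$ is constant. Integration by parts against the posterior of a sequential design is a device of \citet{woodroofe}.

\begin{proposition}\label{prop:mean}
For every policy and every $T\ge1$,
\[
\E\|S_T\|^2_{\bV_T^{-1}}\le\sgap\,\E L_T+\frac{2d}{\I}+\frac{\tr(\Gamma^{-1}\J(\pi))}{\I^2}.
\]
\end{proposition}

\begin{proof}
In \eqref{eq:rec} we always have $(1-\ell_t)a_t^2\le\|N_{t-1}\|^2_{\bV_{t-1}^{-1}}$. By induction, $\|S_t\|_{\bV_t^{-1}}$ and $\|U_t\|_{\bV_t^{-1}}$ are square-integrable. Apply \eqref{eq:rec} to $N_t=S_t-cU_t$, for which $\xi_t=(g-c\psi)(W_t)$ has variance $\sgap$. This gives
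\[
\E\|N_T\|^2_{\bV_T^{-1}}\le c^2\tr(\Gamma^{-1}\J(\pi))+\sgap\,\E\Lambda_T .
\]
Next, $\|S_T\|^2_{\bV_T^{-1}}\le\|N_T\|^2_{\bV_T^{-1}}+2c\,U_T^\T\bV_T^{-1}S_T$. Integrating by parts in $\vartheta$ for fixed responses (Lemma~\ref{lem:fisher}) gives $\E\,U_T^\T\bV_T^{-1}S_T=\E\tr(\bV_T^{-1}H_T)$, which lies in $[-d,d]$ by \eqref{eq:H}.
\end{proof}

\begin{proposition}\label{prop:smooth}
Suppose that $f>0$, that $\psi$ is $K$-Lipschitz, that $(g-c\psi)(W)$ is $B$-regular and that $\theta\sim\mathsf N(\theta_0,(K\Gamma)^{-1})$. For every policy, $T\ge1$, $\e\in(0,1)$ and $u>0$, with probability at least $1-3e^{-u}$:
\[
\|S_T\|_{\bV_T^{-1}}\le\sqrt{(1+\e)\sgap L_T+4B^2u/\e}+2|c|\sqrt K\big(\sqrt d+\sqrt{2u}\big).
\]
\end{proposition}

\begin{proof}
The posterior density $\nu$ at time $t$ satisfies $\nu(\theta+\lambda)\ge\nu(\theta)\exp(\langle\lambda,U_t\rangle-\frac K2\|\lambda\|^2_{\bV_t})$. Integrating over $\theta$ shows that
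\begin{equation}\label{eq:cond}
\E\big[e^{\langle\lambda,U_t\rangle}\,\big|\,Y_{1:t}\big]\le e^{K\|\lambda\|^2_{\bV_t}/2}\qquad\text{for all }\lambda\in\R^d .
\end{equation}
A vector $G$ with $\E e^{\langle\lambda,G\rangle}\le e^{\|\lambda\|^2/2}$ for all $\lambda$ satisfies $\P(\|G\|>\sqrt d+\sqrt{2u})\le e^{-u}$ \citep{hsu}. We use this conditionally, at $t=0$ and $t=T$. Finally, write $S_T=\sum_{k\le T}(g-c\psi)(W_k)X_k+c(U_T-U_0)$ and bound the sum by Lemma~\ref{lem:bern}.
\end{proof}

\citet{ziemann} observes that the PAC-Bayesian prior, unlike the posterior, may not depend on $V_T$. For the score, \eqref{eq:cond} removes this restriction, and the log-determinant disappears with it.

\subsection{Deviation Bounds under Finite Fisher Information: Proof of Theorem~\ref{thm:main}}

In general the score has no exponential moments, so \eqref{eq:cond} is unavailable. Instead we damp the posterior by $e^{-sA_t}$ and follow a regularized determinant of its Fisher information. The determinant can keep pace with $\det\bV_t$ only when the damped posterior is spread out in the direction being measured, and in that case the damping removes mass.

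\begin{lemma}[Sequential Cram\'er--Rao bound]\label{lem:CR}
For every policy, $\eta\in(0,1/6]$ and $\delta\in(0,1)$, with probability at least $1-\delta$, for all $t$:
\[
A_t\ge(1-4\eta)\beta\Lambda_t-\frac4{3\I}\left[2d+\frac{\tr(\Gamma^{-1}\J(\pi))}{\I}+\frac d{\eta^2}\log\frac1{\eta\delta}\right].
\]
\end{lemma}

\begin{proof}
We may assume that $\beta>0$. Set
\[
M_0\triangleq\frac1{\eta\I},\qquad M\triangleq M_0+\frac2\I,\qquad s\triangleq\frac\eta{Md},\qquad\gamma\triangleq\frac{\eta}{(1+\eta)d}.
\]
These constants satisfy
\begin{equation}\label{eq:const}
M-2|c|\ge M_0,\qquad M\ge\beta,\qquad\frac{c^2}{M_0}=\eta\beta,\qquad\frac\gamma M=(1-\gamma d)s=\frac s{1+\eta}.
\end{equation}
For fixed $y_{1:t}$ define
\[
p_t(\vartheta)\triangleq e^{-sA_t(\vartheta)}\pi(\vartheta)\prod_{k\le t}f(y_k-\langle\vartheta,X_k\rangle).
\]
By Lemma~\ref{lem:fisher} and induction, $\sqrt{p_t}\in H^1(\R^d)$ for almost every $y_{1:t}$. For $\sqrt p\in H^1(\R^d)$ let
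\[
Z(p)\triangleq\int p,\qquad\K_t(p)\triangleq c^2\J(p)+\int(M\bV_t-2cH_t)\,p .
\]
By \eqref{eq:H} and \eqref{eq:const}, $M\bV_t-2cH_t\succeq M_0\bV_t$, so $\K_t(p)\succeq M_0Z(p)\bV_t$. Our potential is
\[
\Psi_t(y_{1:t})\triangleq Z(p_t)^{1-\gamma d}\left(\frac{\det\K_t(p_t)}{\det(M_0\bV_t)}\right)^\gamma\ \ge\ Z(p_t).
\]
The first three steps prove that, for almost every $y_{1:t-1}$,
\begin{equation}\label{eq:step}
\int\Psi_t\dd y_t\le\Psi_{t-1}\exp\big(-(1-3\eta)s\beta\ell_t\big).
\end{equation}
Both sides vanish if $Z(p_{t-1})=0$, so assume otherwise. Abbreviate $p=p_{t-1}$, $V=\bV_{t-1}$, $H=H_{t-1}$ and $\K=\K_{t-1}$, and drop the index $t$ from $X,h,\ell,a$. Put $x=V^{-1}X$. Then $\|x\|_V^2=h$ and $\nabla a=-Hx$, so $\nabla a\nabla a^\T\preceq hV$.

\medskip\noindent\emph{Step 1: damping.} Let $\tilde p=e^{-s(1-\ell)a^2}p$ and $\nu=\tilde p/Z(\tilde p)$. The number $\alpha\triangleq\int a^2\nu$ is finite. Since $Z(p)/Z(\tilde p)=\int e^{s(1-\ell)a^2}\nu$, Jensen's inequality gives
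\begin{equation}\label{eq:mass}
Z(\tilde p)\le e^{-s(1-\ell)\alpha}Z(p).
\end{equation}
By Lemma~\ref{lem:fisher}(b), together with $\tilde p\le p$ and $(1-\ell)h=\ell$,
\begin{equation}\label{eq:damp}
\K(\tilde p)\preceq\K(p)+4c^2s\ell\,Z(p)V\preceq e^{4\eta\beta s\ell}\,\K(p).
\end{equation}

\noindent\emph{Step 2: a Cram\'er--Rao inequality for $\nu$.} Write $J=\J(\nu)$ and $\bar H=\int H\nu$, so that $\K(\nu)=c^2J+MV-2c\bar H$. Let
\[
q=X^\T\K(\nu)^{-1}X,\qquad w=M\K(\nu)^{-1}X,\qquad D=\|w-x\|_V .
\]
Expanding $M^2q=2Mw^\T Vx-w^\T\K(\nu)w$ yields
\[
M^2q=Mh+\big[2c\,w^\T\bar H(w-x)-MD^2\big]+\big[2c\,w^\T\bar Hx-c^2w^\T Jw\big].
\]
Since $-V\preceq\bar H\preceq V$, the first bracket is at most
\[
2|c|(\sqrt h+D)D-MD^2\le2|c|\sqrt h\,D-M_0D^2\le\eta\beta h .
\]
For the second, $w^\T\bar Hx=-\int\langle w,\nabla a\rangle\nu$, so Lemma~\ref{lem:fisher}(c) gives $(w^\T\bar Hx)^2\le\alpha\,w^\T Jw$. The second bracket is therefore at most $\alpha$. Hence $Mq\le h+(\eta\beta h+\alpha)/M$. Multiplying by $1-\beta/M\in[0,1]$, we obtain
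\begin{equation}\label{eq:q}
\frac{1+(M-\beta)q}{1+h}\le1+\frac{(1-\ell)\alpha-(1-\eta)\beta\ell}{M}.
\end{equation}

\noindent\emph{Step 3: the new observation.} We have $p_t(\vartheta)=\tilde p(\vartheta)f(y_t-\langle\vartheta,X\rangle)$, so $\int Z(p_t)\dd y_t=Z(\tilde p)$. By Lemma~\ref{lem:fisher}(a) and $\E g'(W)=m$,
\[
\int\K_t(p_t)\dd y_t=\K(\tilde p)+(c^2\I+M-2cm)Z(\tilde p)XX^\T=Z(\tilde p)\big[\K(\nu)+(M-\beta)XX^\T\big].
\]
This matrix has determinant $(1+(M-\beta)q)\det\K(\tilde p)$. Apply H\"older's inequality and then Minkowski's determinant inequality, $\int\det(\cdot)^{1/d}\le\det(\int\cdot\,)^{1/d}$. The result is
\[
\int\Psi_t\dd y_t\le Z(\tilde p)^{1-\gamma d}\left(\frac{\det\K(\tilde p)}{\det(M_0V)}\right)^\gamma\left(\frac{1+(M-\beta)q}{1+h}\right)^\gamma .
\]
By \eqref{eq:mass}, \eqref{eq:damp} and \eqref{eq:q}, the right-hand side is at most
\[
\Psi_{t-1}\exp\Big(-(1-\gamma d)s(1-\ell)\alpha+4\gamma d\,\eta\beta s\ell+\frac\gamma M\big[(1-\ell)\alpha-(1-\eta)\beta\ell\big]\Big).
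\]
The terms containing $\alpha$ cancel by \eqref{eq:const}. The remaining exponent is
\[
-s\beta\ell\,\frac{1-\eta-4\eta^2}{1+\eta}\le-(1-3\eta)s\beta\ell ,
\]
which proves \eqref{eq:step}.

\medskip\noindent\emph{Step 4: uniformity in time.} Put $\kappa=(1-4\eta)s\beta$ and
\[
F_t=\int\Psi_te^{\kappa\Lambda_t}\dd y_{1:t},\qquad G_t=\int\Psi_te^{\kappa\Lambda_t}\ell_t\dd y_{1:t}.
\]
As $\ell_t$ does not depend on $y_t$, \eqref{eq:step} gives
\[
F_{t-1}\ge\int\Psi_te^{\kappa\Lambda_t+\eta s\beta\ell_t}\dd y_{1:t}\ge F_t+\eta s\beta\,G_t .
\]
Thus $\sum_tG_t\le\Psi_0/(\eta s\beta)$. Since $A_t$ is nonnegative and nondecreasing, telescoping $e^{\kappa\Lambda_t}$ shows that
\[
\sup_te^{\kappa\Lambda_t-sA_t}\le1+\sum_{k\ge1}\kappa\ell_k\,e^{\kappa\Lambda_k-sA_k}.
\]
The $k$th summand has expectation $\kappa\int Z(p_k)e^{\kappa\Lambda_k}\ell_k\dd y_{1:k}\le\kappa G_k$. Using $\Psi_0\ge1$, we find
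\[
\E\sup_te^{\kappa\Lambda_t-sA_t}\le1+\frac{1-4\eta}\eta\Psi_0\le\frac{\Psi_0}\eta .
\]
By Markov's inequality, with probability at least $1-\delta$ we have $A_t\ge(1-4\eta)\beta\Lambda_t-s^{-1}\log(\Psi_0/(\eta\delta))$ for all $t$. Finally,
\[
\log\Psi_0=\gamma\log\det\big((1+2\eta)I_d+\eta\beta\,\Gamma^{-1}\J(\pi)\big)\le\gamma\eta\left[2d+\frac{\tr(\Gamma^{-1}\J(\pi))}\I\right].
\]
The claim follows because $\gamma\eta/s\le M\eta\le4/(3\I)$ and $1/s\le4d/(3\eta^2\I)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemmas~\ref{lem:CR} and~\ref{lem:bern}, each with $\eta=\e/6$ and failure probability $\delta/2$. After the lower bound on $A_t$ is inserted, the coefficient of $\Lambda_t$ is
\[
(1+\eta)\svar-(1-\eta)(1-4\eta)\beta\le\sgap+6\eta\svar=\sgap+\e\svar .
\]
The other terms sum to at most
\[
\frac{24B^2}\e\log\frac2\delta+\frac{8d}{3\I}+\frac{4\tr(\Gamma^{-1}\J(\pi))}{3\I^2}+\frac{48\,d}{\e^2\I}\log\frac{12}{\e\delta}.
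\]
Since $\Lambda_t\le L_t$ and $8/3\le2\log12$, this proves \eqref{eq:main}.
\end{proof}

\section{The Exact Coefficient}\label{sec:sharp}

Let $\mathcal D\triangleq\{\phi-\E\phi(W):\phi\in C_c^\infty(\R)\}$. This space is dense among the centered functions for the norm $\|\phi\|_2^2=\E\phi(W)^2$.

\subsection{Almost Every Parameter: Proof of Theorem~\ref{thm:sharp}(i)}

We first recall, following \citet{laiwei}, why the bound holds at every $\theta$ with $\svar$ in place of $\sgap$. Assume without loss of generality that $p\le4$. A series of martingale differences $D_k$ converges almost surely if $\sum_k\E[|D_k|^q\mid\mathcal F_{k-1}]<\infty$ almost surely for some $q\in[1,2]$ \citep{chow}. This applies with $q=p/2$ to $\ell_k(\xi_k^2-\svar)/(1+\Lambda_k)$, and with $q=2$ to $(1-\ell_k)a_k\xi_k/(1+A_k)$. Kronecker's lemma and \eqref{eq:sum} then give
\[
\|S_t\|^2_{\bV_t^{-1}}+A_t=\svar\Lambda_t+o(\Lambda_t)+o(A_t)+O(1).
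\]
Hence, almost surely on $\{L_t\to\infty\}$,
\begin{equation}\label{eq:LW}
\limsup_t\ \|S_t\|^2_{\bV_t^{-1}}/L_t\le\|g\|_2^2 .
\end{equation}
This settles the case $\I=\infty$.

Now let $\I<\infty$ and draw $\theta$ from $\mathsf N(0,I_d)$. Choose $\phi_j\in\mathcal D$ with $\|\phi_j-g\|_2\to0$. Each $\phi_j$ is bounded and Lipschitz, so Theorem~\ref{thm:main} applies to a positive multiple of it. Letting $\e$ and $\delta$ tend to zero along sequences proves the claim for $\phi_j$, almost surely under the joint law. Apply \eqref{eq:LW} to $g-\phi_j$ and use the triangle inequality. Almost surely on $\{L_t\to\infty\}$,
\[
\limsup_t\ \|S_t\|_{\bV_t^{-1}}/\sqrt{L_t}\le\min_c\|\phi_j-c\psi\|_2+\|g-\phi_j\|_2 .
\]
The right-hand side tends to $\sigma_{\mathrm{gap}}$. Fubini's theorem gives the assertion for Lebesgue-almost every $\theta$. \hfill$\blacksquare$

\subsection{A Matching Policy: Proof of Theorem~\ref{thm:sharp}(ii)}\label{sec:lower}

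If a covariate is repeated $n$ times, the differences between the $n$ noise values are observed exactly. Lemma~\ref{lem:anc} supplies an $n$ and a statistic $\xi$ of these differences such that, with $\zeta=n^{-1/2}\sum_{k\le n}g(W_k)$,
\[
\E\xi=0,\qquad\E\xi^2=1,\qquad\rho\triangleq\E\xi\zeta,\qquad\rho^2>\sgap-\e .
\]
We use $\xi$ to drive a design modeled on the intercept-and-slope example of \citet{laiwei}.

Let $\mathsf e_1,\dots,\mathsf e_d$ be the standard basis. In round $j=1,2,\dots$, for each $i<d$ in turn, play $\mathsf e_i+u_{ij}\mathsf e_d$ exactly $n$ times. Let $(\xi_{ij},\zeta_{ij})$ be the two statistics of this batch. Start from $u_{i1}=0$ and set
\[
u_{i,j+1}=u_{ij}-\xi_{ij}/j,
\]
unless this number lies outside $[-1,1]$, in which case reset $u_{i,j+1}=0$. This is a policy with $\|X_k\|^2\le2$. The pairs $(\xi_{ij},\zeta_{ij})$ are i.i.d., and neither they nor the covariates depend on $\theta$.

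Suppose that $N$ rounds are complete at time $t$, so that $\log N\sim\log t$. Put
\[
v_N=\mathsf e_d-\sum_{i<d}u_{i,N+1}\mathsf e_i,\qquad w_{ij}=\langle v_N,\mathsf e_i+u_{ij}\mathsf e_d\rangle=u_{ij}-u_{i,N+1}.
\]
The covariates of the unfinished round are orthogonal to $v_N$. Each series $\sum_j\xi_{ij}/j$ converges almost surely, so there are finitely many resets. Hence $w_{ij}=\sum_{k=j}^N\xi_{ik}/k$ for all $j\le N$ beyond a finite random index. For the earlier $j$, both sides are bounded in $N$. Dropping $i$ and exchanging sums, we get almost surely
\begin{align*}
\sum_{j\le N}\zeta_jw_j&=\sum_{k\le N}\frac{\xi_k\zeta_k}k+\sum_{k\le N}\frac{\xi_k}k\sum_{j<k}\zeta_j+O(1)=(\rho+o(1))\log N,\\
\sum_{j\le N}w_j^2&=\sum_{k\le N}\frac{\xi_k^2}k+2\sum_{k\le N}\frac{\xi_k}k\sum_{j<k}\xi_j+O(1)=(1+o(1))\log N,\\
\sum_{j\le N}w_j&=\sum_{k\le N}\xi_k+O(1)=o\big(\sqrt{N\log N}\big).
\end{align*}
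In the first two lines, the single sums are evaluated by the strong law and summation by parts. The double sums are martingales whose $k$th increments have second moment $O(1/k)$. They are $o(\log N)$ by Kronecker's lemma, because $\sum_{k\ge2}(k\log^2k)^{-1}<\infty$. The last line uses the law of the iterated logarithm.

Write any $z\in\R^d$ as $z=z'+bv_N$, where $b=z_d$ and $z'_d=0$. The three estimates give, uniformly in $z$,
\begin{equation}\label{eq:gram}
\begin{aligned}
\langle v_N,S_t\rangle&=(\rho+o(1))\sqrt n\,(d-1)\log N,\\
\|z\|^2_{V_t}&=(n+o(1))\big(N\|z'\|^2+(d-1)b^2\log N\big).
\end{aligned}
\end{equation}
The second relation also holds for $\bV_t$. The basis $(\mathsf e_1,\dots,\mathsf e_{d-1},v_N)$ has determinant one and bounded condition number. Therefore $L_t\sim(d-1)\log t$ and $\lambda_{\min}(V_t)\asymp\log t$. By Cauchy--Schwarz,
\begin{equation}\label{eq:low}
\|S_t\|^2_{\bV_t^{-1}}\ge\frac{\langle v_N,S_t\rangle^2}{\|v_N\|^2_{\bV_t}}=(\rho^2+o(1))(d-1)\log N,
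\end{equation}
which completes the proof. \hfill$\blacksquare$

\medskip
To verify Remark~\ref{rem:exception}, run the same policy with $n=1$ and $\xi=g(Y-\langle\theta_0,X\rangle)/\sigma_{\mathrm{var}}$. At $\theta=\theta_0$ the calculation above applies with $\rho^2=\svar$.

\subsection{Inefficient Estimators: Proof of Corollary~\ref{cor:M}}

Rescale $g$ to be $1$-Lipschitz, write $m=\E g'(W)$, and use the policy of Section~\ref{sec:lower}. Suppose that $\theta+z$ solves the estimating equation at time $t$, with $\|z\|\le r$. Then
\begin{equation}\label{eq:root}
S_t=\sum_{k\le t}\tilde g_k\langle z,X_k\rangle X_k,\qquad\tilde g_k\triangleq\frac{g(W_k)-g(W_k-\langle z,X_k\rangle)}{\langle z,X_k\rangle}\in[-1,1],
\end{equation}
where $\tilde g_k=g'(W_k)$ if the denominator vanishes. In particular $\|S_t\|_{\bV_t^{-1}}\le\|z\|_{V_t}$.

We have $|\tilde g_k-g'(W_k)|\le\omega_r(W_k)$, where
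\[
\omega_r(w)\triangleq\sup_{0<|x|\le2r}\left|\frac{g(w)-g(w-x)}x-g'(w)\right|.
\]
By dominated convergence, $\E\omega_r(W)\le|m|/4$ for all small $r$. Let $\mathcal T_i$ be the deterministic set of times $k\le t$ that belong to batches with index $i$. By the strong law, almost surely $|\sum_{k\in\mathcal T_i}\tilde g_k|\ge|m|nN/2$ for all large $t$, uniformly over $\|z\|\le r$. The $i$th coordinate of \eqref{eq:root} reads
\[
\sum_{k\in\mathcal T_i}g(W_k)=z_i'\sum_{k\in\mathcal T_i}\tilde g_k+b\sum_{k\in\mathcal T_i}\tilde g_k\langle v_N,X_k\rangle .
\]
The left-hand side is $o(\sqrt{N\log N})$, and the last sum is at most $|\mathcal T_i|^{1/2}\|v_N\|_{V_t}$ in absolute value. Since $|b|\le r$, \eqref{eq:gram} gives $N\|z'\|^2\le(Cr^2+o(1))\log N$ and then $\|z\|_{V_t}^2\le(C'r^2+o(1))\log N$. The constants $C$ and $C'$ depend only on $n$, $d$ and $m$. If $r$ is chosen with $C'r^2<\rho^2(d-1)$, this contradicts \eqref{eq:low} for all large $t$. \hfill$\blacksquare$

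\section{Auxiliary Results}\label{sec:aux}

\begin{lemma}\label{lem:bern}
Let $g$ be measurable with $g(W)$ being $B$-regular, and let $\eta,\delta\in(0,1)$. With probability at least $1-\delta$, for all $t$:
\[
\|S_t\|^2_{\bV_t^{-1}}\le(1+\eta)\svar\Lambda_t-(1-\eta)A_t+\frac{4B^2}\eta\log\frac1\delta .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:regular}, $\E e^{\mu\xi_k^2}\le\exp(\mu\svar/(1-\mu B^2))$ for $0\le\mu<B^{-2}$. With $\lambda=\eta/(4B^2)$, Cauchy--Schwarz gives
\begin{align*}
\log\E\big[e^{\lambda\ell_k\xi_k^2+2\lambda(1-\ell_k)a_k\xi_k}\,\big|\,\mathcal F_{k-1}\big]&\le\frac{\lambda\ell_k\svar}{1-\eta/2}+4\lambda^2B^2(1-\ell_k)^2a_k^2\\
&\le\lambda\big[(1+\eta)\svar\ell_k+\eta(1-\ell_k)a_k^2\big].
\end{align*}
By \eqref{eq:sum}, the process $\exp\big(\lambda[\|S_t\|^2_{\bV_t^{-1}}+(1-\eta)A_t-(1+\eta)\svar\Lambda_t]\big)$ is a supermartingale started at one. Ville's inequality finishes the proof.
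\end{proof}

\begin{lemma}\label{lem:fisher}
Let $\I<\infty$, let $\sqrt p\in H^1(\R^d)$, and let $a:\R^d\to\R$ be Lipschitz.
\begin{enumerate}[label=(\alph*)]
\item For $X\in\R^d$ put $p^y(\vartheta)=p(\vartheta)f(y-\langle\vartheta,X\rangle)$. Then $\sqrt{p^y}\in H^1(\R^d)$ for almost every $y$, and $\int\J(p^y)\dd y=\J(p)+\I\,XX^\T\int p$.
\item For $r>0$ we have $e^{-ra^2/2}\sqrt p\in H^1(\R^d)$ and $\J(e^{-ra^2}p)\preceq\J(p)+4r\int\nabla a\nabla a^\T p$.
\item If $\int a^2p<\infty$, then $\int a\nabla p=-\int p\nabla a$. Moreover, $(\int\langle w,\nabla a\rangle p)^2\le w^\T\J(p)w\int a^2p$ for every $w\in\R^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\varphi=\sqrt p$ and $\chi=\sqrt f$.

(a) The function $\varphi(\vartheta)\chi(y-\langle\vartheta,X\rangle)$ is a tensor product of $H^1$ functions composed with an invertible linear map. It thus lies in $H^1(\R^{d+1})$, and almost all of its $y$-sections lie in $H^1(\R^d)$. Its gradient in $\vartheta$ is $\chi\nabla\varphi-\varphi\chi'X$. Expand the outer product and use $\int\chi^2=1$, $\int\chi\chi'=0$ and $4\int(\chi')^2=\I$.

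(b) The factor $e^{-ra^2/2}$ is bounded and Lipschitz, so the product lies in $H^1$. For any directional derivative $\partial$, Cauchy--Schwarz gives
\[
\big(\partial(e^{-ra^2/2}\varphi)\big)^2=e^{-ra^2}(\partial\varphi-ra\varphi\,\partial a)^2\le e^{-ra^2}(1+ra^2)\big((\partial\varphi)^2+r\varphi^2(\partial a)^2\big).
\]
Now use $e^{-x}(1+x)\le1$ and integrate.

(c) The functions $ap$, $p\nabla a$ and $a\nabla p=2a\varphi\nabla\varphi$ are integrable. So $ap\in W^{1,1}(\R^d)$, and its gradient integrates to zero. The inequality is Cauchy--Schwarz applied to $2\int a\varphi\langle w,\nabla\varphi\rangle$.
\end{proof}

For least squares, the next lemma is closely related to the asymptotic efficiency of the Pitman estimator \citep{port}.

\begin{lemma}\label{lem:anc}
Let $W$ have an arbitrary law and let $0<\e<\sgap$. There are $n\ge1$ and a bounded measurable $\Xi:\R^n\to\R$, unchanged when a constant is added to all its arguments, such that $\xi=\Xi(W_{1:n})$ has mean zero, variance one, and
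\[
\Big(\E\Big[\xi\cdot n^{-1/2}\sum_{k\le n}g(W_k)\Big]\Big)^2>\sgap-\e .
\]
\end{lemma}

\begin{proof}
Let $g^\perp$ be the component of $g$ orthogonal to $\psi$, with $g^\perp=g$ if $\I=\infty$. We claim that $g^\perp$ lies in the closure of $\mathcal D_0\triangleq\{\phi\in\mathcal D:\E\phi'(W)=0\}$.

If $\I<\infty$, take $\phi_j\in\mathcal D$ converging to $g^\perp$. Then $\E\phi_j'(W)=\E\phi_j(W)\psi(W)\to0$. Fix $\phi_*\in\mathcal D$ with $\E\phi_*'(W)=1$. The functions $\phi_j-\E\phi_j'(W)\,\phi_*$ lie in $\mathcal D_0$ and converge to $g^\perp$.

If $\I=\infty$, we use the following fact: a law has finite Fisher information if $|\E\phi'(W)|\le C\|\phi\|_2$ for some $C$ and all $\phi\in C_c^\infty(\R)$ \citep[Section 4.4]{huber}. Centering does not increase $\|\cdot\|_2$, so there are $\phi_j\in\mathcal D$ with $\E\phi_j'(W)=1$ and $\|\phi_j\|_2\to0$. Every $\phi\in\mathcal D$ is then the limit of $\phi-\E\phi'(W)\,\phi_j\in\mathcal D_0$. This proves the claim.

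Since $\E g(W)g^\perp(W)=\|g^\perp\|_2^2=\sgap$, we can pick $\phi\in\mathcal D_0$ with
\begin{equation}\label{eq:phi}
(\E g(W)\phi(W))^2/\|\phi\|_2^2>\sgap-\e .
\end{equation}
The quantile function $Q$ of $W$ is monotone, so it has a finite derivative at some $u\in(0,1)$. Let $T_n=W_{(\lceil nu\rceil)}-Q(u)$, where $W_{(j)}$ is the $j$th order statistic of $W_{1:n}$. Representing $W_k$ as $Q$ of a uniform variable shows that $T_n=O_{\P}(n^{-1/2})$. The statistic $\upsilon_n=n^{-1/2}\sum_k\phi(W_k-T_n)$ is invariant under common shifts. By Taylor's formula and $\E\phi'(W)=0$,
\[
\upsilon_n=\frac1{\sqrt n}\sum_k\phi(W_k)-\frac{T_n}{\sqrt n}\sum_k\phi'(W_k)+O(\sqrt n\,T_n^2)=\frac1{\sqrt n}\sum_k\phi(W_k)+o_{\P}(1).
\]
With $\zeta_n=n^{-1/2}\sum_kg(W_k)$, the pair $(\zeta_n,\upsilon_n)$ therefore converges in law to a centered Gaussian pair with the covariance of $(g(W),\phi(W))$. Let $\upsilon_n^K$ be $\upsilon_n$ clipped to $[-K,K]$. For fixed $K$, the products $\zeta_n\upsilon_n^K$ are bounded in $L^2$ and hence uniformly integrable. So $\operatorname{Cov}(\zeta_n,\upsilon_n^K)^2/\operatorname{Var}(\upsilon_n^K)$ tends to the left-hand side of \eqref{eq:phi} as $n\to\infty$ and then $K\to\infty$. For suitable $K$ and $n$, take $\xi$ to be $\upsilon_n^K$ standardized.
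\end{proof}

The last lemma shows that for $\e\le1/32$, the remainder in \eqref{eq:main} must be at least of order $d\log(1/\delta)$. To see this, take $\delta=2^{-n-2}$ and note that $T/16-\e L_T\ge nd/64$.

\begin{lemma}\label{lem:product}
Let $W\sim\mathsf N(0,1)$, $g(w)=w$ and $\Gamma=I_d$, so that $\sgap=0$. Let $d$ be even, $n\ge128$ and $T=nd/2$. There are a prior with $\J(\pi)\preceq2I_d$ and a policy such that $L_T=T\log2$ and $\P(\|S_T\|^2_{\bV_T^{-1}}\ge T/16)\ge2^{-n-1}$.
\end{lemma}

\begin{proof}
Take $\pi=(1-2^{-n})\mathsf N(0,I_d)+2^{-n}\mathsf N(0,2^{-n}I_d)$. Convexity of the Fisher information gives $\J(\pi)\preceq2I_d$. Split the coordinates into pairs and spend $n$ steps on each pair. With $N_t=\sum_{k\le t}Y_kX_k$, choose $X_t$ supported on the current pair, orthogonal to $\bV_{t-1}^{-1}N_{t-1}$, and scaled so that $h_t=1$.

Then $L_T=T\log2$. Each $2\times2$ block of $\bV_T$ has determinant $2^n$ and eigenvalues at least one, so $\bV_T\preceq2^nI_d$. By \eqref{eq:rec}, $\|N_T\|^2_{\bV_T^{-1}}=\frac12\sum_kY_k^2$. As $S_T=N_T-V_T\theta$,
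\[
\|S_T\|_{\bV_T^{-1}}\ge\Big(\frac12\sum_{k\le T}Y_k^2\Big)^{1/2}-2^{n/2}\|\theta\| .
\]
Since $\E[e^{-Y_k^2/2}\mid\mathcal F_{k-1}]\le2^{-1/2}$, we have $\P(\sum_kY_k^2<T/2\mid\theta)\le e^{T/4}2^{-T/2}\le1/4$. Under the narrow component of $\pi$, Markov's inequality gives $2^n\|\theta\|^2\le4d$ with probability at least $3/4$. So with probability at least $2^{-n-1}$, the right-hand side above is at least $\sqrt T/2-2\sqrt d\ge\sqrt T/4$.
\end{proof}

\end{document}
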